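# Lazy Fully Probabilistic Design in Lipschitz Environments: Closed-Loop Stability and a Reduction of Control to Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lazy fully probabilistic design (FPD) samples actions from a learnt model of the closed loop. Its stability and its optimality in dynamic tasks were left open. This paper studies both for a Gaussian ideal and a fully observed environment with additive Gaussian noise of known covariance. The unknown dynamics is assumed only to be globally Lipschitz and contractible by linearly bounded actions. Any predictor of the dynamics is turned into a strategy that, along a single trajectory, is almost surely stable and reaches the optimal Kullback-Leibler divergence rate. Up to powers of $\ln T$, its regret at time $T$ is at most the predictor's accumulated squared error plus the number of its updates. A weighted Bayes rule keeps both quantities small. The regret is then polylogarithmic on regular parametric families. For dynamics in $p$ variables with unknown integer smoothness $s$, it is $T^{p/(p+2s)}$ up to logarithms, and this exponent is optimal. The results are asymptotic, and no computational efficiency is claimed.

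**Keywords:** decision making, lazy learning, Bayesian learning, closed-loop stability, regret.

## 1 Introduction

A decision maker that learns while acting produces its own data. A wrong model can lead it to avoid the behaviours that would reveal the error, or to drive the state beyond the reach of its experience. Accurate prediction therefore need not give good decision making (DM). In adaptive linear-quadratic control, for instance, the accumulated squared prediction error can be logarithmic in the horizon $T$, yet the regret is in general at least of order $\sqrt T$ [18].

Fully probabilistic design (FPD) [8] judges a strategy by the Kullback-Leibler divergence (KLD) of its closed loop to an ideal probability density (pd). Kárný, Macek and Guy [9] joined it with lazy learning [4] in order to make a local prediction technique useful for dynamic DM. Their lazy FPD learns a closed-loop model by a weighted Bayes rule and acts according to its marginal. They found the limit of this learning, named stability as the main open issue, and asked for a treatment of truly dynamic tasks.

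The present paper addresses both issues for Lipschitz environments with known Gaussian noise and a Gaussian ideal, under the stabilisability condition of Section 2. Its main result is that *FPD is no harder than prediction, up to logarithmic factors*. The constructed strategy needs no resets, no initial stabilising rule, no excitation assumption and no bound on the constants of the environment. It keeps the local models, the weighted Bayes rule and the sampling from a closed-loop model. Unlike [9], it uses different weights and solves dynamic programming equations.

The closest results are the following.

- **Single-trajectory regret.** Ortner and Ryabko [16] treat bounded state spaces. Muehlebach, He and Jordan [15] obtain the order $T^{p/(p+2)}$ for bounded Lipschitz dynamics and ordinary losses, assuming persistent excitation and a smooth cost-to-go.
- **Stability.** Almost sure stability and tracking for nonlinear stochastic systems are studied in [11, 22]. In the worst-case sense, nonparametric stabilisation fails beyond a critical Lipschitz constant [12, 21].
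- **Regularised criteria.** Fast rates under entropy or KLD regularisation are known for episodic tasks with bounded rewards [19, 24]. They depend on the number of states or on an eluder dimension.
- **Reductions to regression.** For contextual bandits, [6] bounds the regret by the square root of the horizon times the prediction error, up to a factor depending on the number of actions.

The bound proved here is linear in the prediction error. It holds for unbounded states and for environments that are unstable without feedback.

Section 2 describes the task and Section 3 lists the questions. Section 4 answers them. Section 5 gives an example and Section 6 concludes.

Throughout, bold symbols denote sets, $|\cdot|$ is the Euclidean norm, $\wedge$ is the minimum and $\mathsf D$ is the KLD. The integral of $\varphi$ against a pd $\mu$ is written $\mu\varphi$. The uniform pd on the unit ball of $\mathbb R^n$ is $\nu$. Constants $C$ may change between occurrences, and constants in almost sure $O(\cdot)$ statements may be random.

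## 2 Lazy FPD in an Unknown Environment

The observed state $x_t\in\mathbb R^n$ responds to the action $a_t\in\mathbb R^m$ by
$$x_t=f(z_t)+w_t,\qquad z_t=(x_{t-1},a_t)\in\mathbb R^p,\quad p=n+m. \tag{1}$$
The initial state $x_0$ is arbitrary. The noises $w_t$ are independent, zero-mean and Gaussian with a known non-singular covariance. The ideal pd $\mathsf I(x_t)\mathsf I(a_t)$ is a product of non-singular zero-mean Gaussian pds. After linear changes of coordinates, the noise and $\mathsf I(a)$ are standard Gaussian, and $\mathsf I(x)\propto e^{-q(x)}$ with a positive definite quadratic form $q$.

A strategy may use a private random seed, which is counted as a part of the past. Given the past, $\mathsf S_t$ is the pd of $a_t$ and $\mathsf E_{t-1}$ is the expectation. Up to an additive constant, the KLD of the conditional pd of $(x_t,a_t)$ to the ideal is
$$c_t=\mathsf D(\mathsf S_t\|\mathsf I)+\mathsf E_{t-1}\,q(x_t).$$

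**The assumption.** For $\kappa\ge1$, call $f$ *$\kappa$-admissible* if:

- it is $\kappa$-Lipschitz and $|f(0)|\le\kappa$;
- there is a positive integer $N\le\kappa$ such that, from every $x_0$, some actions with $|a_i|\le\kappa(1+|x_0|)$ lead the noise-free system to $|x_N|\le|x_0|/4+\kappa$.

The true $f$ is assumed *admissible*, that is, $\kappa$-admissible for some unknown $\kappa$. This covers every Lipschitz system that a feedback of linear growth stabilises globally and exponentially, including all stabilisable linear systems.

**Closed-loop models.** Let $\boldsymbol\theta_\kappa$ consist of the measurable maps within uniform distance one of a $\kappa$-admissible map. For $\theta\in\boldsymbol\theta_\kappa$, Proposition 1 gives a solution $(g_\theta,h_\theta)$ of the stationary FPD equation
$$g_\theta+h_\theta(x)=-\ln\int\mathsf I(a)\,e^{-\Psi_\theta(\theta(x,a))}\,\mathrm da,\qquad \Psi_\theta(y)=\mathsf E\,(q+h_\theta)(y+w). \tag{2}$$
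It defines the decision rule
$$\mathsf S_\theta(a|x)=\mathsf I(a)\exp\big[g_\theta+h_\theta(x)-\Psi_\theta(\theta(x,a))\big]. \tag{3}$$
The *closed-loop model* $\mathsf M_\theta$ draws $a_t$ from $\mathsf S_\theta(\cdot|x_{t-1})$ and puts $x_t=\theta(z_t)+w_t$. Its state transition kernel is $\mathsf P_\theta$. By (3), every pd $\mathsf S$ of the action satisfies
$$\mathsf D(\mathsf S\|\mathsf I)+\int\mathsf S(a)\Psi_\theta(\theta(x,a))\,\mathrm da=g_\theta+h_\theta(x)+\mathsf D\big(\mathsf S\|\mathsf S_\theta(\cdot|x)\big). \tag{4}$$

**Regret.** The regret of a strategy is
$$R_T=\sum_{t\le T}\mathsf D\big(\mathsf S_t\|\mathsf S_f(\cdot|x_{t-1})\big).$$
Identity (4) with $\theta=f$ gives
$$\sum_{t\le T}c_t=g_fT+R_T+h_f(x_0)-h_f(x_T)+\sum_{t\le T}\big[h_f(x_t)-\mathsf E_{t-1}h_f(x_t)\big]. \tag{5}$$
The rule $\mathsf S_f$ thus has expected loss at most $g_fT+h_f(x_0)$. No strategy improves on this by more than a constant. Indeed, if $y_T=g_fT-\mathsf E\sum_{t\le T}c_t$ is finite, then (5) and Proposition 1 give
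$$y_T\le\mathsf Eh_f(x_T)\le C(1+\mathsf Ec_T)=C(1+g_f+y_{T-1}-y_T),$$
so $y_T\le C(1+g_f)$ by induction. Hence $g_f$ is the optimal rate of a decision maker who knows $f$, and $R_T$ is the systematic excess over it.

## 3 Questions Left Open by the Lazy FPD

Under the boundedness hypothesis of [9, Proposition 1], the weights proposed there make the learning behave as if the data came from the ideal. The target of that learning need not stabilise the actual environment. Three questions arise.

i) Can one strategy that samples from learnt closed-loop models stabilise every admissible environment and reach $g_f$?

ii) How does its regret depend on the quality of one-step prediction?

iii) How should the data be weighted and the neighbourhoods of the local models chosen, and what is the best possible regret?

## 4 Answers to the Questions

### 4.1 Properties of the Closed-Loop Models

In this subsection, constants depend only on $\kappa,n,m,q$. The first proof follows the vanishing-discount method [17].

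**Proposition 1 (Solvability of the FPD Equation)** *For $\theta\in\boldsymbol\theta_\kappa$, equation (2) has a solution with $0\le g_\theta\le C$ and $0\le h_\theta\le C(1+|x|^2)$.*

*Proof* Take an admissible map within distance one of $\theta$. From $x$, apply its $N$ contracting actions for the integer point nearest to $x$, each with an added standard Gaussian vector. Under $\theta$, this block has expected loss at most $C(1+|x|^2)$. Its kernel $\bar{\mathsf P}$ satisfies $\bar{\mathsf P}|x|^2\le|x|^2/8+C_0$.

The last noise is Gaussian, so $\bar{\mathsf P}(x,\cdot)\ge\pi\nu$ on $\boldsymbol b=\{|x|^2\le4C_0\}$ for a constant $\pi>0$. Put $\tilde{\mathsf P}=\bar{\mathsf P}-\pi1_{\boldsymbol b}\nu$ and $v=4C_0/\pi+|x|^2$. Checking on and off $\boldsymbol b$ gives $\tilde{\mathsf P}v\le\rho v$ for a constant $\rho<1$.

Let $\mathsf Th$ be the right-hand side of (2) for a general $h\ge0$. It is the minimum over $\mathsf S$ of the left-hand side of (4). For $\alpha\in[1/2,1)$, iteration from zero increases to a solution of $V_\alpha=\mathsf T(\alpha V_\alpha)$. Repeating the block shows $V_\alpha\le Cv/(1-\alpha)$. Put $h_\alpha=V_\alpha-\inf V_\alpha$ and $g_\alpha=(1-\alpha)\inf V_\alpha$. Then
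$$g_\alpha+h_\alpha=\mathsf T(\alpha h_\alpha),\qquad 0\le g_\alpha\le C.$$

At a point where $h_\alpha\le1$, this equation provides $y$ with $\mathsf E(q+\alpha h_\alpha)(y+w)\le C$. Hence $|y|\le C$ and $\nu h_\alpha\le C$. It follows that
$$h_\alpha\le\mathsf T^Nh_\alpha\le Cv+\bar{\mathsf P}h_\alpha\le Cv+\tilde{\mathsf P}h_\alpha .$$
Since $\sup h_\alpha/v$ is finite, it is at most $C/(1-\rho)$.

The Gaussian convolutions $\mathsf E(q+\alpha h_\alpha)(\cdot+w)$ are therefore locally bounded and equicontinuous. Along a sequence $\alpha\to1$, they converge together with $g_\alpha$. By the equation, $h_\alpha$ then converges pointwise. Dominated convergence gives (2). □

**Proposition 2 (Uniform Ergodicity)** *Each $\mathsf M_\theta$, $\theta\in\boldsymbol\theta_\kappa$, has a stationary state pd $\mu_\theta\ge\nu/C$. Moreover,*
$$\int\mathsf S_\theta(a|x)e^{|a|^2/4}\,\mathrm da\le Ce^{C|x|^2}, \tag{6}$$
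$$|\mathsf P_\theta^t\varphi(x)-\mu_\theta\varphi|\le Ce^{-t/C}(1+|x|^2)\quad\text{if }|\varphi|\le1+|x|^2, \tag{7}$$
$$\mathsf E\,e^{|z_t|^2/C}\le C\exp\big(e^{-t/C}|x_0|^2\big)\quad\text{under }\mathsf M_\theta. \tag{8}$$

*Proof* Drop the subscripts. Bound (6) follows from $\mathsf S\le\mathsf Ie^{g+h}$. It shows that $\mathsf P(x,\cdot)$ dominates a fixed multiple of $\nu$ on each bounded set. By (4), the function $v=q+h$ satisfies
$$\mathsf Pv\le v-q+g\le(1-1/C)v+C.$$
Harris' theorem [7] states that such a drift inequality, with a minorisation on a large enough sublevel set of $v$, gives a unique stationary law and geometric convergence in the norm $\sup|\varphi|/(1+v)$. Its constants depend only on those in the two hypotheses. This gives (7) and $\mu v\le C$, and hence $\mu\ge\nu/C$.

For (8), we first show that for each $\eta>0$,
$$h(x+u)\le h(x)+\eta|x|^2+C_\eta(1+|u|^2). \tag{9}$$
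Run $\mathsf M_\theta$ from $x$ for $H$ steps, and apply the same actions and noises from $x'_0=x+u$. Then $|x'_t-x_t|\le C^t(1+|u|)$. Sum (4) along both trajectories and subtract. This gives
$$h(x+u)-h(x)\le\sum_{t\le H}\mathsf E[q(x'_t)-q(x_t)]+\mathsf Eh(x'_H).$$
By (7), the last term is at most $Ce^{-H/C}|x|^2+C_H(1+|u|^2)$. The sum is at most $C_H(1+|u|)(1+|u|+|x|)$. A large $H$ and Young's inequality give (9).

Apply (9) with $x=y+w'$ and $u=w-w'$, and average over a standard Gaussian $w'$. For small $\eta$ and a constant $\rho<1$,
$$g+h(y+w)\le\Psi(y)-q(y)/2+C(1+|w|^2)\le\rho\Psi(y)+C(1+|w|^2).$$
By (3), $\Psi(\theta(z_t))=g+h(x_{t-1})+\zeta_t$, where $\zeta_t=\ln[\mathsf I(a_t)/\mathsf S(a_t|x_{t-1})]$ has $\mathsf Ee^{\zeta_t}=1$. Iterate these two relations and use $|x_t|^2\le C[\Psi(\theta(z_t))+|w_t|^2]$ to get
$$|x_t|^2\le C\rho^t|x_0|^2+C\sum_{i\le t}\rho^{t-i}\big(1+|w_i|^2+\zeta_i^+\big).$$
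Convexity of the exponential bounds a small exponential moment of the sum. Together with (6) and Jensen's inequality, this proves (8). □

The symbol $\mu_\theta$ also denotes the stationary pd $\mu_\theta(x)\mathsf S_\theta(a|x)$ of $z$. By (7) and (8), $\mu_\theta e^{|z|^2/C}\le C$.

Stationary pds are compared by Le Cam's divergence
$$\mathsf L(\pi,\pi')=\int\frac{(\pi-\pi')^2}{\pi+\pi'}=2-4\int\frac{\pi\pi'}{\pi+\pi'}.$$
It does not increase under marginalisation, is Lipschitz in the $L^1$ norm, and satisfies $\mathsf L\le2\int(\sqrt\pi-\sqrt{\pi'})^2\le2\mathsf D$. On $\{\pi>2\pi'\}$ its integrand is at least $\pi/6$. Thus
$$\pi\varphi\le2\int(\pi\wedge\pi')\varphi+6B\,\mathsf L(\pi,\pi')\qquad\text{if }0\le\varphi\le B. \tag{10}$$
For conditional pds $\mathsf K_x,\mathsf K'_x$, the joint pds satisfy
$$\mathsf L(\pi\mathsf K,\pi'\mathsf K')\le\mathsf L(\pi,\pi')+4\int(\pi\wedge\pi')(x)\,\mathsf L(\mathsf K_x,\mathsf K'_x)\,\mathrm dx. \tag{11}$$
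To see this, put $\lambda=\pi/(\pi+\pi')$ and insert into the second expression for $\mathsf L$ the bound
$$\int\frac{\mathsf K\mathsf K'}{\lambda\mathsf K+(1-\lambda)\mathsf K'}=1-\int\frac{\lambda(1-\lambda)(\mathsf K-\mathsf K')^2}{\lambda\mathsf K+(1-\lambda)\mathsf K'}\ge1-\mathsf L(\mathsf K,\mathsf K').$$

The next proposition is the core of the paper. It shows that a model error affects the decision rule only to second order, even when the error is small merely on average.

**Proposition 3 (Quadratic Sensitivity)** *For $\theta,\theta'\in\boldsymbol\theta_\kappa$, put*
$$D(x)=\mathsf D\big(\mathsf S_\theta(\cdot|x)\|\mathsf S_{\theta'}(\cdot|x)\big),\qquad\epsilon^2=(\mu_\theta+\mu_{\theta'})\big[(1+|z|)^4|\theta-\theta'|^2\big].$$
*Then $D\le C(1+|x|^2)$. For each integer $H\ge1$, the stationary pds of $z$ satisfy*
$$\mathsf L(\mu_\theta,\mu_{\theta'})+\mu_\theta D\le CH^4\big(\epsilon^2+e^{-H/C}\big).$$

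*Proof* Primes mark the objects belonging to $\theta'$. The first claim follows from (4) and (6).

Let $\gamma=g'-g$ and $u=h'-h-\nu(h'-h)$. Write $\mathsf Fu(z)=\mathsf Eu(\theta(z)+w)$, and define $\mathsf F'$ likewise. By (3), $\ell=\ln(\mathsf S/\mathsf S')$ has the two forms
$$\ell=\mathsf Fu-u+b-\gamma=\mathsf F'u-u+b'-\gamma, \tag{12}$$
where $b=\Psi'(\theta')-\Psi'(\theta)$ and $b'=\Psi(\theta')-\Psi(\theta)$. Gaussian smoothing gives $|\nabla\Psi(y)|+|\nabla\Psi'(y)|\le C(1+|y|^2)$. Therefore $\|b\|_{L^2(\mu)}+\|b'\|_{L^2(\mu')}\le C\epsilon$.

*One-sided bounds.* Integrate the first form in (12) against $\mathsf S$ and the second against $\mathsf S'$. Let $\bar b,\bar b'$ be the resulting action averages. Since $\int\mathsf S\ell\ge0\ge\int\mathsf S'\ell$,
$$\mathsf P'u+\bar b'-\gamma\le u\le\mathsf Pu+\bar b-\gamma.$$
Stationary averaging gives $\mu'\bar b'\le\gamma\le\mu\bar b$, so $|\gamma|\le C\epsilon$.

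Iterate the upper inequality $H$ times. Use (7) and the fact that $\mathsf P$ does not increase the $L^2(\mu)$ norm. This gives
$$\|(u-\mu u)^+\|_{L^2(\mu)}\le C\eta,\qquad\eta=H\epsilon+e^{-H/C}.$$
As $u-\mu u$ has zero $\mu$-mean, also $\mu|u-\mu u|\le C\eta$. Since $\nu u=0$ and $\nu\le C\mu$, we get $|\mu u|\le C\eta$. The lower inequality is treated symmetrically. Hence
$$\|u^+\|_{L^2(\mu)}+\|u^-\|_{L^2(\mu')}\le C\eta. \tag{13}$$

*States common to both loops.* Let $\underline\mu=\mu\wedge\mu'$ be the minimum of the state pds. By (12),
$$\ell^+\le\mathsf Fu^++u^-+|b-\gamma|,\qquad\ell^-\le\mathsf F'u^-+u^++|b'-\gamma|.$$
Also $D\le\int(\mathsf S-\mathsf S')\ell\le\int\mathsf S(\ell^+)^2+\int\mathsf S'(\ell^-)^2$. Integrate this against $\underline\mu$. In the terms containing $u^+$ or $b$, bound $\underline\mu$ by $\mu$. In the others, bound it by $\mu'$. Jensen's inequality, stationarity and (13) then give $\underline\mu D\le C\eta^2$.

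*The remaining states.* The one-step KLD of the two loops at $x$ is $D(x)+\frac12\int\mathsf S|\theta-\theta'|^2$. Its $\underline\mu$-integral is at most $C\eta^2$. Start both loops from $\nu$. Their state pds satisfy $\nu\mathsf P^i\le C\mu$ and $\nu\mathsf P'^i\le C\mu'$, so the minimum of the two is at most $C\underline\mu$. Applying (11) $H$ times gives
$$\mathsf L(\nu\mathsf P^H,\nu\mathsf P'^H)\le CH\eta^2.$$
By (7), $\mathsf L(\mu,\mu')\le CH\eta^2+Ce^{-H/C}$. One more use of (11) extends this bound to the pds of $z$.

Finally, apply (10) to $D1_{\{|x|^2\le H\}}$, which is at most $CH$. The rest of $\mu D$ is at most $Ce^{-H/C}$ by the exponential moment. □

Taking $\theta=\theta'$ and $H\to\infty$ in (13) also shows that $\mathsf S_\theta$ does not depend on which quadratically bounded solution of (2) is used.

### 4.2 The Strategy and Its Regret

*Epoch* $k$ consists of the times $2^k\le t<2^{k+1}$. Its *zone* is $\boldsymbol z_k=[-k^2,k^2]^p$. A *predictor* is any sequence of maps $\hat f_t:\mathbb R^p\to\mathbb R^n$ that depend measurably on their argument and on the past. Its number of updates and its accumulated error are
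$$U_T=\#\{1<t\le T:\hat f_t\ne\hat f_{t-1}\},\qquad E_T=\sum_{t\le T}1\wedge|\hat f_t(z_t)-f(z_t)|^2 .$$
Only the times with $z_t$ in the current zone are counted in $E_T$.

Let $C(\kappa)\ge\kappa$ be a constant that serves in Propositions 1–3. Fix $\kappa_k\to\infty$ so slowly that $C(\kappa_k)\le\ln k$ for large $k$.

For $t<4$, the strategy draws actions from $\mathsf I$. Afterwards it proceeds in *episodes* and *runs*. Whenever neither is in progress in epoch $k$, it starts an episode if $|x|\le k$ and a run otherwise.

**Local models.** Divide $\boldsymbol z_k$ into cubic cells of side $k^{-28}$. A cell becomes *known* once it holds $k^{56}$ records $z_t$ of the current epoch. Its *mean* $\bar x$ is the average of the responses $x_t$ to these records. Let $\boldsymbol u$ be the complement in $\mathbb R^p$ of the known cells. This division into known and unknown follows [10].

The predictor is read at the start of the epoch and then every $k^{54}$ steps. On a known cell, let $\check f(z)$ be the projection of the last read prediction onto the ball of radius $\delta=k^{-27}$ around $\bar x$.

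**Episodes.** Consider the $\kappa_k$-admissible maps that lie within $1/2$ of $\bar x$ on every known cell. Replace each by $\check f$ on the known cells. The resulting *candidates* belong to $\boldsymbol\theta_{\kappa_k}$.

Choose a candidate $\theta$ that maximises $\mu_\theta(\boldsymbol u)$ up to $4^{-k}$, and take $\theta=0$ if there is none. Sample actions from $\mathsf S_\theta$. Stop after the first step with $z_t\in\boldsymbol u$, when a reading shows a changed predictor, or when the epoch ends.

The $\kappa_k$-admissible maps form a compact metric space under locally uniform convergence, and the constraint and the criterion are Borel. The choice can therefore be made universally measurable [3, Proposition 7.50].

**Runs.** Runs bring large states back. They use the ideas of discarding controllers that fail [14] and of trying random ones [5].

A *table* of resolution $\lambda\in\mathbb N$ divides $[-1,1]^n$ into cubes of side $1/\lambda$. To each cube it assigns a sequence of between $1$ and $\lambda$ points of $\lambda^{-1}\mathbb Z^m\cap[-\lambda,\lambda]^m$. Let $M(\lambda)$ be the number of tables. Fix a non-decreasing $\lambda_j\to\infty$ with $M(\lambda_j)^{\lambda_j^2}\le\sqrt j$ for large $j$. For each $j$, the seed contains an infinite list of tables of resolution $\lambda_j$. All tables are uniform and independent.

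The *level* of $x$ is $j=\lceil\log_2|x|\rceil$. A run from $x$ looks up $2^{-j}x$ in the current table of list $j$. It applies the listed actions multiplied by $2^j$, each with an independent perturbation uniform on the unit ball. A run is completed even if the epoch ends. If its final state has $|x|>2^{j-1}$, the run *fails* and the list moves to its next table.

**Proposition 4 (Episodes)** *Let $f$ be admissible. Almost surely, for all large $k$, the episodes of epoch $k$ have $|z_t|\le k^2$ and end with $|x|\le k^3$. They can be divided into segments, each of regret at most $k^{52}$. The number of these segments started by time $T$ is at most*
$$1+(2k^{30})^pk^{56}+5\min\{U^{(k)}+E^{(k)},\ 2^kk^{-54}\}, \tag{14}$$
*where $U^{(k)},E^{(k)}$ are the contributions of epoch $k$ to $U_T,E_T$.*

*Proof* All statements are for large $k$, so $f$ is $\kappa_k$-admissible. Almost surely, the noises in epoch $k$ are $O(\sqrt k)$.

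The noise average in a cell mean exceeds $\delta/2$ with probability at most $Ce^{-k^2/C}$, and there are $(2k^{30})^p$ cells. By the Borel-Cantelli lemma, we may assume $|f-\bar x|\le\delta$ on all known cells.

Fix an episode. Let $\Delta=|\check f-f|$ on the known cells and $\Delta=0$ on $\boldsymbol u$. The projection is onto a ball containing $f(z)$. So $\Delta\le2\delta$, and $\Delta$ does not exceed the error of the read prediction. Put $\beta=\Delta^2+1_{\boldsymbol u}\le1$.

*Stationary regret.* Use Proposition 3 with $H=k^2$. For two models in $\boldsymbol\theta_{\kappa_k}$, the integrand of $\epsilon^2$ is $O(\kappa_k^2k^{12})(1\wedge|\theta-\theta'|^2)$ on the zone. Outside the zone, the exponential moment makes its integral negligible. Hence
$$\mathsf L(\mu_\theta,\mu_{\theta'})+\mu_\theta D\le k^{21}(\mu_\theta+\mu_{\theta'})\big(1\wedge|\theta-\theta'|^2\big)+4^{-k}. \tag{15}$$

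Let $\theta$ be the chosen candidate and put $y=\mu_\theta\beta+4^{-k}$. The map $\tilde\theta$ equal to $\check f$ on the known cells and to $f$ on $\boldsymbol u$ is also a candidate. So $\mu_{\tilde\theta}(\boldsymbol u)\le y$. The two candidates differ only on $\boldsymbol u$, and (15) gives $\mathsf L(\mu_\theta,\mu_{\tilde\theta})\le3k^{21}y$. By (10),
$$\mu_{\tilde\theta}\Delta^2\le2y+72\delta^2k^{21}y\le3y.$$
Next, $|\tilde\theta-f|=\Delta$. For $L=\mathsf L(\mu_{\tilde\theta},\mu_f)$, inequalities (15) and (10) give
$$L\le k^{21}\big(3\mu_{\tilde\theta}\Delta^2+24\delta^2L\big)+y.$$
Since $\delta^2k^{21}\to0$, this implies $L\le10k^{21}y$. By (10) again, $\mu_f\beta\le8y+6L\le61k^{21}y$.

Finally, $1\wedge|\theta-f|^2\le\beta$. With $D(x)=\mathsf D(\mathsf S_\theta(\cdot|x)\|\mathsf S_f(\cdot|x))$, inequality (15) gives
$$\mu_\theta D\le k^{43}\mu_\theta\beta+2^{-k}. \tag{16}$$

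*One segment under the model.* For the analysis only, cut the episode whenever the sum of $\beta(z_t)$ since the last cut reaches one. The pieces are the segments.

Take a segment that starts with $|x_0|\le k$, and count time from its start. Let $\tau$ be the first time at which the sum reaches one, capped at $2^k$. Interruptions only shorten the segment, so it suffices to study its continuation by $\mathsf S_\theta$ up to $\tau$. Call it *good* if:

- $|z_t|\le k^2$ for $t\le\tau$;
- $|z_t|\le k^{3/4}$ for $k\le t\le\tau$;
- $\sum_{t\le\tau}D(x_{t-1})\le k^{52}$.

First let the data follow $\mathsf M_\theta$. By (8), the first two conditions fail with total probability at most $64^{-k}$.

For the third, put $\varphi(x)=D(x)-k^{43}\int\mathsf S_\theta\beta\,\mathrm da-2^{-k}$. By (16), $\mu_\theta\varphi\le0$. By (7), the function $G=\sum_{i\ge0}(\mathsf P_\theta^i\varphi-\mu_\theta\varphi)$ satisfies
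$$|G|\le k^{44}(1+|x|^2),\qquad\varphi\le G-\mathsf P_\theta G.$$
Let $\sigma$ be the minimum of $\tau$ and the first time with $|x_t|>k^2$. On $\{t<\sigma\}$, (8) and Jensen's inequality give $\mathsf E_t|x_\sigma|^2\le k^5$. Also $\sum_{i\le\tau}\beta(z_i)\le2$. Optional stopping yields
$$\mathsf E_t\sum_{t<i\le\sigma}D(x_{i-1})\le2k^{43}+1+G(x_t)-\mathsf E_tG(x_\sigma)\le k^{50}.$$
Each summand is at most $k^{50}$ as well. By repeated use of Markov's inequality, the whole sum exceeds $3jk^{50}$ with probability at most $2^{-j}$. Take $j=6k$, and note that $\sigma=\tau$ under the first condition. The segment is thus good except with probability $2\cdot64^{-k}$.

*One segment in reality.* Goodness depends only on $z_1,\dots,z_\tau$. The likelihood ratio $\Lambda$ of their true law to their model law involves only the responses at times $t<\tau$. Whether $t<\tau$ is decided before the response $x_t$. At these times $z_t\notin\boldsymbol u$, so $\sum_{t<\tau}|f(z_t)-\theta(z_t)|^2<1$.

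The Gaussian exponential martingale gives $\mathsf E\Lambda^2\le e$ under the model. By the Cauchy-Schwarz inequality, the true conditional probability of a bad segment is at most $3\cdot8^{-k}$. An epoch has at most $2^k$ segments. Hence, almost surely for large $k$, every segment that starts with $|x_0|\le k$ is good.

The first segment of an episode starts in this way. A segment followed by another in the same episode has at least $1/(4\delta^2)\ge k$ steps. If it is good, it ends with $|x|=O(k^{3/4})\le k$. By induction, all segments are good. The bound $k^3$ follows from (1).

*Counting.* A segment ends by a cut, by a changed reading, or with the epoch. There are at most $\min\{U^{(k)},2^kk^{-54}\}$ changed readings and at most $\sum\beta(z_t)$ cuts. Good segments stay in the zone, so they visit $\boldsymbol u$ at most $(2k^{30})^pk^{56}$ times in total.

Each interval between readings adds at most $4\delta^2k^{54}=4$ to $\sum\Delta^2(z_t)$. An interval without an update adds at most its share of $E^{(k)}$. Therefore
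$$\sum\Delta^2(z_t)\le\min\{E^{(k)}+4U^{(k)},\ 4\cdot2^kk^{-54}\},$$
and (14) follows. □

**Proposition 5 (Runs)** *Let $f$ be admissible. Almost surely, for all large $k$, the states and actions in runs started in epoch $k$ have norm at most $k^7$. Each uninterrupted series of such runs has at most $k$ steps and regret at most $k^{16}$.*

*Proof* Constants here depend on $f$. Call a table in list $j$ *valid* if its run cannot fail from any $|x|\le2^j$ when the noises are bounded by $2^{2j/3}$.

Valid tables exist for large $j$. For each cube meeting the unit ball, pick a point $y$ of the intersection and round the contracting actions for $2^jy$ to the scaled grid. The final state then has norm at most
$$2^j/4+C\big(2^j/\lambda_j+2^{2j/3}\big)\le2^{j-1}.$$
With the same noise bound and an arbitrary table, all states and actions of the run are at most $C^{\lambda_j}2^j\le2^{j+\lambda_j^2}$.

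Almost surely $|w_t|=O(\sqrt{\ln t})$. A run started in epoch $k$ has $2^j>k$ and ends by time $2^{k+1}+\lambda_j$. So all late runs obey the noise bound. In particular, valid tables at high enough levels are never discarded.

List $j$ has no valid table among its first $j$ entries with probability at most $(1-j^{-1/2})^j$. These probabilities are summable. So, for large $j$, at most $j$ runs ever fail at level $j$.

Call $b$ a *barrier* if the first tables of all lists $j\in(b-\lambda_b^2,b]$ are valid. The range $(J,2J]$ contains $\lfloor J/\lambda_{2J}^2\rfloor$ disjoint blocks of length $\lambda_{2J}^2$. Independently, each has only valid first tables with probability at least $(2J)^{-1/2}$. Since $2^{\lambda_j^2}\le\sqrt j$, the Borel-Cantelli lemma gives a barrier in $(J,2J]$ for all large $J$.

A late run that starts at or below a high barrier $b$ also ends there. Either its table is valid, or its level rises from at most $b-\lambda_b^2$ by at most $\lambda_b^2$. Late episodes end with $|x|\le k^3$.

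Fix a late time at which no episode or run is in progress. Let $b_k$ be the least barrier above $3\log_2k$, above the level at that time, and above a large enough random constant. By induction, all subsequent runs of epoch $k$ start at levels at most $b_k$. For large $k$, $b_k\le2\lceil3\log_2k\rceil$, which gives the bound $2^{b_k}\sqrt{b_k}\le k^7$.

At most $b_k^2$ of these runs fail, and every other run lowers the level. A series therefore has $O(b_k^3)$ runs and $O(b_k^4)\le k$ steps. By (4), each step has regret $O(k^{14})$. □

The two propositions answer questions i) and ii).

**Theorem 1 (Stability and Reduction to Prediction)** *For every predictor, every admissible $f$ and every $x_0$, the strategy has the following properties almost surely.*

a) *The closed loop is stable:*
$$|z_t|=O(\ln^7t),\qquad\limsup_{T\to\infty}\frac1T\sum_{t\le T}|z_t|^2<\infty.$$

b) *The optimal rate is reached: $T^{-1}\sum_{t\le T}c_t\to g_f$.*

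c) *The regret satisfies*
$$R_T=O\big((U_T+E_T)\ln^{52}T+\ln^{30p+109}T\big).$$

*Proof* An epoch has at most one more series of runs than it has segments. By Propositions 4 and 5, its regret is $O(k^{52})$ times (14). Summing over the epochs with the first term of the minimum gives c). The second term gives $R_T=o(T)$. The same propositions give $|z_t|=O(\ln^7t)$.

By (6) and the bounded perturbations in runs, the conditional fourth moments of $a_t$ and $x_t$ grow at most as a power of $\ln t$. The martingale strong law makes the last sum in (5) $o(T)$. This proves b).

The variational formula for the KLD gives $\mathsf E_{t-1}|a_t|^2/4\le\mathsf D(\mathsf S_t\|\mathsf I)+\frac m2\ln2$. Thus $\mathsf E_{t-1}(|x_t|^2+|a_t|^2)\le C(1+c_t)$. Part b) and the same strong law complete a). □

### 4.3 The Weighted Bayes Rule as the Predictor

It remains to find a predictor that is both accurate and rarely updated. Let $\Pi$ be a prior on a measurable family of maps $\varphi:\mathbb R^p\to\mathbb R^n$. Use the weighted Bayes rule
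$$\Pi_t(\mathrm d\varphi)\propto\Pi(\mathrm d\varphi)\prod_{\tau\le t}\Big[e^{-|x_\tau-\varphi(z_\tau)|^2/2}\Big]^{W_\tau}. \tag{17}$$
It restarts from $\Pi$ in each epoch. The weight is $W_\tau=1/2$ for records of the current epoch with $z_\tau$ in the zone, and $W_\tau=0$ otherwise.

Let $\tilde f_t(z)$ be the coordinatewise median of $\varphi(z)$ under $\Pi_{t-1}$. The predictor $\hat f_t$ is a frozen copy of this median. It is refreshed at the start of each epoch. It is also refreshed whenever the sum of $1\wedge|\hat f_\tau(z_\tau)-\tilde f_\tau(z_\tau)|^2$ over the zone records since the last refresh reaches $4$.

The quality of the prior is measured by a version of the index of resolvability [2],
$$\mathcal E(T)=\inf_{\epsilon>0}\Big\{T\epsilon^2-\ln\Pi\big(\sup\nolimits_{\boldsymbol z_k}|\varphi-f|\le\epsilon\big)\Big\},\qquad k=\lfloor\log_2T\rfloor.$$
Prediction bounds of this kind for tempered posteriors are classical [23]. Using the median also limits the number of updates.

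**Theorem 2 (Regret of the Weighted Bayes Rule)** *For every prior and every admissible $f$, the strategy with this predictor almost surely satisfies*
$$R_T=O\big(\mathcal E(T)\ln^{56}T+\ln^{30p+109}T\big).$$

*Proof* Fix an epoch $k$ with $\mathcal E=\mathcal E(2^k)<\infty$, and omit the records outside the zone. Let $L_t(\varphi)$ be the likelihood ratio of $\varphi$ to $f$ within the epoch, and let $Z_t=\int\sqrt{L_t}\,\mathrm d\Pi$. Restrict this integral to an $\epsilon$-ball around $f$ and use Jensen's inequality. At the end of the epoch, this gives $\mathsf E[-\ln Z]\le\mathcal E$.

Take stopping times $\sigma\le\tau$ in the epoch. For a map $\varphi$, put $\Delta_t=\varphi(z_t)-f(z_t)$ and $X_t(\varphi)=\sum_{\sigma<i\le t}|\Delta_i|^2$. Telescoping gives
$$1-\mathsf E_\sigma\sqrt{L_\tau/L_\sigma}=\mathsf E_\sigma\sum_{\sigma<t\le\tau}\sqrt{L_{t-1}/L_\sigma}\,\big(1-e^{-|\Delta_t|^2/8}\big).$$
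Keep only the terms with $X_{t-1}<1/k$. Except with probability $e^{-2k}$, the martingale $\sum_{\sigma<i\le t}\Delta_i^\top w_i$ stays above $-2$ while $X_t<1/k$. On this event, the retained square roots are at least $e^{-2}$. The retained brackets sum to at least $(1\wedge X_\tau)/(16k)$.

Integrate over $\Pi_\sigma$ and use $-\ln y\ge1-y$ to get
$$\mathsf E_\sigma\ln\frac{Z_\sigma}{Z_\tau}\ge\frac1{16e^2k}\,\mathsf E_\sigma\int1\wedge X_\tau(\varphi)\,\Pi_\sigma(\mathrm d\varphi)-e^{-2k}. \tag{18}$$

Let $\bar f$ be the median of $\Pi_\sigma$. In $X_\tau(\bar f)$, keep only the times and coordinates at which $\varphi$ errs at least as much as $\bar f$. Call the result $X'(\varphi)$. Then $X'(\varphi)\le X_\tau(\varphi)\wedge X_\tau(\bar f)$. By the median property, its $\Pi_\sigma$-mean is at least $X_\tau(\bar f)/2$. Concavity of $1\wedge\cdot$ on $[0,X_\tau(\bar f)]$ now gives
$$\int1\wedge X_\tau(\varphi)\,\Pi_\sigma(\mathrm d\varphi)\ge\tfrac12\big(1\wedge X_\tau(\bar f)\big).$$
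Sum (18) over any partition of the epoch into blocks by stopping times. This yields
$$\mathsf E\sum_{\text{blocks}}1\wedge\big(\text{squared error, over the block, of its initial median}\big)\le Ck(1+\mathcal E). \tag{19}$$

Now take a block between two refreshes. Let $\hat e$ and $\tilde e$ be the sums over it of $1\wedge|\hat f_t-f|^2$ and $1\wedge|\tilde f_t-f|^2$, evaluated at $z_t$. Inequality (19) for single steps bounds $\mathsf E\sum\tilde e$. For the refresh blocks, it bounds $\mathsf E\sum1\wedge\hat e$.

By the triangle inequality, every block has $\hat e\le10+2\tilde e$. Every block that reaches the threshold has $2\hat e+2\tilde e\ge4$, and so $(1\wedge\hat e)+\tilde e\ge1$. Consequently,
$$\mathsf E\big[U^{(k)}+E^{(k)}\big]\le Ck(1+\mathcal E).$$
By Markov's inequality and the Borel-Cantelli lemma, $U^{(k)}+E^{(k)}\le k^3(1+\mathcal E(2^k))$ for large $k$. Since $\mathcal E(T)$ is non-decreasing, Theorem 1 c) gives the claim. □

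Say that $f$ has *smoothness* $s\in\{1,2,\dots\}$ if it and its partial derivatives up to order $s-1$ are globally Lipschitz.

**Corollary 1 (Automatic Choice of Neighbourhoods)** *There is one prior with the following property. For every $s$ and every admissible $f$ of smoothness $s$, almost surely*
$$R_T=O\big(T^{p/(p+2s)}\ln^{2p+57}T\big).$$
*Suppose that a family $(f_\vartheta)_{\vartheta\in\mathbb R^r}$ is also given, with $|f_\vartheta(z)-f_{\vartheta'}(z)|\le C(1+|z|)^C|\vartheta-\vartheta'|$ locally in $\vartheta,\vartheta'$. The prior can then be chosen so that, in addition, $R_T=O(\ln^{30p+109}T)$ almost surely for every admissible member of this family.*

*Proof* Draw positive integers $(s,j,k)$ with probability $2^{-s-j-k}$. Divide $\boldsymbol z_k$ into cubes of side $2^{-j}$. On each cube, draw a polynomial of degree below $s$, centred at the cube, with coefficients uniform in $2^{-k}\mathbb Z\cap[-2^k,2^k]$. Extend the map by zero.

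For $f$ of smoothness $s$ and large $k$, take $j=\lceil k/(p+2s)\rceil$ and round the Taylor polynomials. The error is $O(2^{-js}+2^{-k})$, and the negative logarithm of the prior mass is $O(k^{2p+1}2^{jp})$. Thus $\mathcal E(T)=O(T^{p/(p+2s)}\ln^{2p+1}T)$.

For the parametric family, a Gaussian prior on $\vartheta$ gives $\mathcal E(T)=O(\ln T)$. Averaging the two priors adds at most $\ln2$ to either bound. Theorem 2 applies. □

### 4.4 Optimality of the Rate

The lower bound uses Assouad's method [20]. As in [1], several scales are combined to obtain one environment for all horizons.

**Theorem 3 (No Better Exponent)** *Fix $n,m,q,s,x_0$, any strategy, and any positive sequence $\eta_T\to0$. There is a bounded admissible $f$ of smoothness $s$ such that, with positive probability,*
$$R_T\ge\eta_TT^{p/(p+2s)}\quad\text{for infinitely many }T.$$

*Proof* For $i\ge1$, divide the slab $[0,1]^n\times(2^{-i},2^{1-i}]\times[0,1]^{m-1}$ into $M_i=2^{-i}\varepsilon_i^{-p}$ cubes of dyadic side $\varepsilon_i\le2^{-i}$. The sides are chosen at the end, and no constant depends on them.

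Fix a smooth function with values in $[0,1]$, supported inside the unit cube and equal to one on the concentric cube of half the side, called the *core*. Give each cube an independent fair sign. Rescale the function to that cube, with height $\alpha\varepsilon_i^s$. For a plus sign, leave it on the cube. For a minus sign, reflect it by $a\mapsto-a$.

Let $\psi$ be the sum of all these bumps and put $f=(1+\psi)e_1$, where $e_1$ is the first unit vector. This map is bounded and has smoothness $s$. It is admissible with $N=1$ and zero actions.

The unordered pair $\{f(x,a),f(x,-a)\}$ does not depend on the signs, and $\mathsf I(a)$ is even. So one triple $(g,h,\Psi)$ solves (2) for all signs. By (2), $h$ is bounded and
$$\operatorname{osc}h\le\operatorname{osc}_{1\le y\le1+\alpha}\Psi(ye_1)\le\alpha(C+\operatorname{osc}h).$$
For a small fixed $\alpha<1$, the derivative of $\Psi(ye_1)$ on $[1,1+\alpha]$ is therefore at least $q(e_1)$. On the core of a cube in slab $i$, the value $\mathsf S_f(a|x)$ depends only on the sign of that cube. Its two possible values satisfy $|\sqrt{\mathsf S_+}-\sqrt{\mathsf S_-}|\ge\varepsilon_i^s/C$.

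When $(x_{t-1},a)$ lies in such a core, let the strategy's *guess* be the sign whose root is nearer to $\sqrt{\mathsf S_t(a)}$. Let $Y_t\le2^{-i}$ be the Lebesgue measure of the actions with a wrong guess. The KLD dominates the squared Hellinger distance, so
$$R_T\ge C^{-1}\varepsilon_i^{2s}\sum_{t\le T}Y_t. \tag{20}$$

Put $T_i=M_i\varepsilon_i^{-2s}$. Fix a cube of slab $i$ and all the other signs. Let $V$ be the total variation distance between the two laws of the seed and the data up to $T_i$. By Pinsker's inequality, under either sign, $V^2$ is at most $\varepsilon_i^{2s}/4$ times the expected number of visits to the cube and its reflection. The mean of $V^2$ over the cubes and signs is thus at most $\varepsilon_i^{2s}T_i/(4M_i)=1/4$. So the mean of $V$ is at most $1/2$.

For $2\le t\le T_i$, the conditional pd of $x_{t-1}$ is at least $1/C$ on $[0,1]^n$ under both signs. Fix $a$ in the action projection of the core. Averaged over the two signs, the probability that $(x_{t-1},a)$ lies in the core and the guess is wrong is then at least $\varepsilon_i^n(1-V)/C$. Integrating over $a$ and summing over the cubes gives $\mathsf EY_t\ge2^{-i}/C$.

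The variable $2^iT_i^{-1}\sum_{t\le T_i}Y_t$ lies in $[0,1]$, and its mean is bounded away from zero. By (20), there is $c>0$ such that, with probability at least $c$,
$$R_{T_i}\ge c\,2^{-i}\varepsilon_i^{2s}T_i\ge c\,4^{-i}T_i^{p/(p+2s)}.$$
Choose $\varepsilon_i$ so small that $\eta_{T_i}\le c\,4^{-i}$. Infinitely many of these events occur with probability at least $c$. By Fubini's theorem, the same holds for some fixed choice of signs. □

## 5 Illustrative Example

Take the scalar environment $x_t=u(x_{t-1})+v(a_t)+w_t$ with unknown Lipschitz functions $u,v$. Let $v$ be onto, with $|v(a)|\ge|a|/C-C$. Neither the slope of $u$ nor the direction of $v$ is known. Solving $v(a)=-u(x)$ shows admissibility with $N=1$.

The action marginal of the ideal ignores the state. Under it, the loop diverges already for $u(x)=5x$ and $v(a)=a$. By Theorem 1, the proposed strategy stabilises every environment of this form, whatever the predictor.

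For fast learning, average three priors:

- the prior of Corollary 1;
- a prior on sums $\varphi_1(x)+\varphi_2(a)$, with terms drawn independently from its one-dimensional version;
- a Gaussian prior on linear maps.

Table 1 lists what Theorem 2 guarantees for the resulting single strategy.

**Table 1.** Almost sure regret for admissible $f$, up to powers of $\ln T$.

| Actual environment | Resolvability $\mathcal E(T)$ | Regret |
|---|---|---|
| any Lipschitz $f(x,a)$ | $O(T^{1/2}\ln^5T)$ | $T^{1/2}$ |
| $u(x)+v(a)$, Lipschitz | $O(T^{1/3}\ln^3T)$ | $T^{1/3}$ |
| $u(x)+v(a)$, smoothness $s$ | $O(T^{1/(1+2s)}\ln^3T)$ | $T^{1/(1+2s)}$ |
| linear | $O(\ln T)$ | $1$ |

The strategy is not told which row applies. Any of these structures that speeds up prediction speeds up the DM at the same rate.

## 6 Concluding Remarks

For admissible environments (1) and a Gaussian ideal, sampling from suitably chosen learnt closed-loop models gives stability and dynamic optimality. With the weighted Bayes rule (17), it also gives the best regret exponent without knowledge of the smoothness.

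The linear dependence on the prediction error is a property of FPD. The optimal rule is itself randomised, and Proposition 3 converts this into second-order sensitivity. For the ordinary quadratic criterion, the analogue of Theorem 2 is ruled out by the $\sqrt T$ lower bound on the minimax expected regret [18]. For ordinary continuum-armed bandits, optimal adaptation to unknown smoothness is impossible [13].

The guarantees are almost sure and asymptotic. The exceptional null set may depend on $f$, which makes them compatible with the worst-case limits in [12, 21]. Transients can be very large, and no bound on the expected regret is asserted. The logarithmic exponents were chosen to keep the proofs short.

Open problems: i) Choosing $\theta$ requires solving (2) over a large class, so a computationally light version is needed. ii) Unknown noise laws, dynamic ideals and partial observation are not covered. iii) The powers of $\ln T$ that are really necessary remain to be found.
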